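\documentclass[conference,a4paper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts,amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A Short Convergence Proof for the ADMM Solver in Wyner Multi-View Learning, and the Condition It Needs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Huang and El Gamal proposed a solver for Wyner multi-view unsupervised learning based on the alternating direction method of multipliers (ADMM). Their main theorem states that it converges linearly when the two sub-objectives are smooth and weakly convex and the penalty exceeds an explicit threshold. We show that this statement is false as printed, and we give a short proof of its conclusion in exactly the cases where it holds. Under the same assumptions and the same threshold, a run converges linearly if and only if the objective satisfies the Polyak--{\L}ojasiewicz inequality along that run. The proof consists of one elementary lemma and one chain of inequalities. We also extend the local analysis to the normalization constraint of the Wyner problem, where convergence near a local minimum needs no further hypothesis. The linear rate, however, already fails for a doubly symmetric binary source.
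\end{abstract}

\section{Introduction}
Unsupervised multi-view learning seeks a representation of what several correlated sources share, and Wyner common information~\cite{wyner} makes this goal precise. Huang and El Gamal~\cite{source} relax Wyner's problem to a \emph{representation form} and solve it with an ADMM scheme called \emph{Solver II}. Their main result~\cite[Theorem 1]{source} asserts linear convergence near a local minimum, and its restatement in their appendix asserts linear convergence to a stationary point. Their proof establishes sufficient decrease and then imports the rate from~\cite[Theorem 2]{huang}.

Rates for non-convex splitting methods are usually obtained in stages. One shows that the augmented Lagrangian, or the Douglas--Rachford envelope, decreases sufficiently~\cite{lipong,tp}. One bounds a subgradient of this merit function by the step length. One then assumes or derives a Kurdyka--{\L}ojasiewicz (K{\L}) exponent for the merit function~\cite{calculus,yu}, and applies a general rate argument~\cite{ab}. Atenas~\cite[Theorem 4.8]{atenas} uses an error bound and a separation condition on critical values instead. Recent ADMM analyses impose the K{\L} property on the original objective~\cite[Theorem 3.4]{fixed}, or use a second-order condition and a large penalty~\cite{xie}. These works allow non-smooth terms, and their linear rates all rest on a growth condition. No such condition appears in~\cite{source}.

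The omission is essential. Both versions of the theorem are false (Section~\ref{sec:neg}), so no proof of the printed statement exists. We prove both versions after adding a Polyak--{\L}ojasiewicz (P{\L}) inequality, and we show that the conclusions imply this inequality in return. All other hypotheses, including the penalty threshold, are unchanged.

The proof is short because both sub-objectives are smooth. The step length is then comparable to the gradient of the original objective at the current primal iterate, and the augmented Lagrangian is at most the objective at that same iterate. Polyak's argument for gradient descent~\cite{polyak,karimi} therefore applies directly. We need no subgradient bound or K{\L} exponent for a merit function, no passage to Douglas--Rachford splitting, and no general rate theorem. The proofs of Theorems~\ref{thm:run} and~\ref{thm:local} use no outside result.

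Several ingredients are known. The sandwich \eqref{eq:sandwich} is that of Themelis and Patrinos~\cite{tp}. The decrease estimate is of the type in~\cite{lipong,tp,source}, and we rederive it from a single identity. Sufficiency of a P{\L}-type condition is expected from the works above. Its necessity is known for gradient descent~\cite{gd} and, in a dual form, for convex ADMM~\cite{zamani}, and conditions restricted to a trajectory are studied in~\cite{traj}. Our contribution is the direct argument, the resulting equivalence for Solver II, the treatment of the normalization constraint, and the counterexamples.

\paragraph*{Notation}
Norms are Euclidean and logarithms are natural. A differentiable $f$ is $L$-smooth if $\nabla f$ is $L$-Lipschitz, and $\sigma$-weakly convex ($\sigma\geq0$) if $f+\frac{\sigma}{2}\|\cdot\|^2$ is convex. A \emph{run} is a sequence generated by the solver. We write $A\lesssim B$ if $A\leq CB$ for a constant $C$ independent of the iteration counter and of the run, and $A\asymp B$ if $A\lesssim B\lesssim A$.

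\section{The Unconstrained Form}\label{sec:unc}
Let $F,G:\R^n\to\R$ and $\Phi:=F+G$. The augmented Lagrangian is
\begin{equation*}
\Lag_c(p,\nu,q):=F(p)+G(q)+\langle\nu,p-q\rangle+\frac c2\|p-q\|^2,
\end{equation*}
and Solver II is the iteration
\begin{subequations}\label{eq:solver}
\begin{align}
p^{k+1}&:=\underset{p\in\Omega_p}{\arg\min}\ \Lag_c(p,\nu^k,q^k),\\
\nu^{k+1}&:=\nu^k+c(p^{k+1}-q^k),\label{eq:dual}\\
q^{k+1}&:=\underset{q\in\Omega_q}{\arg\min}\ \Lag_c(p^{k+1},\nu^{k+1},q).
\end{align}
\end{subequations}
The analysis in~\cite{source} sets the full gradient of each subproblem to zero, so it treats the constraints as inactive. Accordingly, we take $\Omega_p=\Omega_q=\R^n$ here and restore the constraints in Section~\ref{sec:con}. The hypotheses of~\cite{source} are as follows.

\begin{assumption}\label{as:main}
\begin{itemize}
\item The set $\Omega^*:=\{w:\nabla\Lag_c(w)=0\}$ is non-empty.
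\item The functions $F,G$ are weakly convex with moduli $\sigma_F,\sigma_G$, and smooth with constants $L_p,L_q$.
\item $c>\max\{\sigma_G,(\sigma_F+\sqrt{\sigma_F^2+8L_p^2})/2\}$.
\end{itemize}
\end{assumption}

The points of $\Omega^*$ are the triples $w^*=(p^*,-\nabla F(p^*),p^*)$ with $\nabla\Phi(p^*)=0$. They are always saddle points of $\Lag_c$, so we call $w^*$ a \emph{local minimum} when $p^*$ locally minimizes $\Phi$.

\begin{definition}\label{def:lin}
A run $w^k:=(p^k,\nu^k,q^k)$ \emph{converges linearly} to $\bar w$ from step $k_0\geq1$ if, for some $C>0$ and $\rho\in(0,1)$,
\begin{equation}\label{eq:lin}
\|w^{j}-\bar w\|\leq C\rho^{\,j-k}\|w^k-\bar w\|,\qquad j\geq k\geq k_0.
\end{equation}
\end{definition}

Q-linear convergence in any norm implies \eqref{eq:lin}. In turn, \eqref{eq:lin} implies R-linear convergence, that is, $\|w^k-\bar w\|=O(\rho^k)$.

Along a run, put
\begin{equation*}
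\Lag^k:=\Lag_c(w^k),\quad s_k:=\|w^{k+1}-w^k\|,\quad g_k:=\|\nabla\Phi(p^k)\|.
\end{equation*}
The next lemma says that the solver behaves like gradient descent on $\Phi$.

\begin{lemma}\label{lem:key}
Under Assumption~\ref{as:main} there are $a,b>0$ such that, for every run and every $k\geq1$,
\begin{gather}
\Phi(q^k)\leq\Lag^k\leq\Phi(p^k),\label{eq:sandwich}\\
g_k\leq bs_k,\qquad s_k\leq bg_k,\qquad g_{k+1}\leq bg_k,\label{eq:compare}\\
\Lag^k-\Lag^{k+1}\geq as_k^2.\label{eq:decrease}
\end{gather}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:lemma}.
\end{IEEEproof}

In particular, $\ell:=\lim_k\Lag^k$ exists in $[-\infty,\infty)$. We first correct the version of the theorem stated in the appendix of~\cite{source}.

\begin{theorem}\label{thm:run}
Suppose Assumption~\ref{as:main} holds. A run converges linearly from step $k_0$ to a point of $\Omega^*$ if and only if, for some $K<\infty$,
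\begin{equation}\label{eq:plrun}
\Phi(p^k)-\ell\leq K\|\nabla\Phi(p^k)\|^2\qquad\text{for all }k\geq k_0.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:thm}.
\end{IEEEproof}

The local version, stated in the main text of~\cite{source}, becomes the following.

\begin{theorem}\label{thm:local}
Suppose Assumption~\ref{as:main} holds and $w^*$ is a local minimum. The following are equivalent.
\begin{enumerate}
\item For some $K<\infty$ and all $p$ near $p^*$,
\begin{equation}\label{eq:pl}
\Phi(p)-\Phi(p^*)\leq K\|\nabla\Phi(p)\|^2.
\end{equation}
\item Every run started close enough to $w^*$ converges linearly from step $1$ to a local minimum of value $\Phi(p^*)$, with $C$ and $\rho$ independent of the run.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:thm}.
\end{IEEEproof}

We add two remarks.
\begin{enumerate}
\item The minimizer $p^*$ need not be isolated. If it is a strict local minimizer, then the limit in Theorem~\ref{thm:local} is $w^*$ itself.
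\item Condition \eqref{eq:pl} holds near any critical point at which $\Phi$ has an invertible Hessian, since there $\Phi(p)-\Phi(p^*)\lesssim\|p-p^*\|^2\lesssim\|\nabla\Phi(p)\|^2$. The claim of~\cite{source} is therefore correct at every non-degenerate local minimum.
\end{enumerate}

\section{The Constrained Form}\label{sec:con}
In the Wyner problem, the entries of $p$ are the numbers $-\log P(z|x_1,x_2)$, and for a multiplier $\gamma>0$,
\begin{align*}
F&=-(1+\gamma)H(Z|X_1,X_2),\\
G&=(1-\gamma)H(Z)+\gamma H(Z|X_1)+\gamma H(Z|X_2).
\end{align*}
Hence
\begin{equation}\label{eq:wyner}
\Phi=(1+\gamma)I(X_1,X_2;Z)-\gamma\sum_{i=1}^2I(X_i;Z).
\end{equation}
Both feasible sets are now the closed analytic manifold
\begin{equation*}
M:=\Big\{p:\sum_ze^{-p(z|x_1,x_2)}=1\ \text{for all }x_1,x_2\Big\},
\end{equation*}
which parametrizes the strictly positive encoders.

The iteration only evaluates $F$ and $G$ on $M$. To speak of their gradients, we extend them to $\R^n$ by normalizing $e^{-p}$ over $z$ before computing the entropies. Assumption~\ref{as:main} then holds for all large $c$, and each local minimizer $p^*$ of $\Phi$ on $M$ gives a point $w^*=(p^*,-\nabla F(p^*),p^*)$ of $\Omega^*$ (Appendix~\ref{app:con}).

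\begin{theorem}\label{thm:con}
In the Wyner problem, let $\Omega_p=\Omega_q=M$, let $c$ satisfy Assumption~\ref{as:main}, and let $p^*$ locally minimize $\Phi$ on $M$. Every run started close enough to $w^*$ converges, and $p^k,q^k$ tend to a common local minimizer. The convergence is linear if \eqref{eq:pl} holds on $M$ near $p^*$, with $\nabla\Phi$ replaced by its component tangent to $M$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:con}.
\end{IEEEproof}

These runs stay near $w^*$. They are thus unaffected by the range bounds on $p,q$ used in~\cite{source}, provided $p^*$ satisfies those bounds strictly. We make no claim when a range bound is active at $p^*$.

\section{Negative Results}\label{sec:neg}
Assumption~\ref{as:main} alone does not give even an R-linear rate.

\begin{proposition}\label{prop:scalar}
Let $n=1$, $F=0$ and $G(q)=\frac12(q^2-\log(1+q^2))$. Then Assumption~\ref{as:main} holds for every $c>0$, $\Omega^*=\{0\}$, and $0$ is the global minimum. For every $y>0$, the run from $(y,0,y)$ converges to $0$, but not R-linearly.
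\end{proposition}
\begin{IEEEproof}
We have $G'(q)=q^3/(1+q^2)$ and $0\leq G''\leq9/8$, which gives the first claims. The iteration reads $\nu^k=0$, $p^{k+1}=q^k$ and $q^k=q^{k+1}+G'(q^{k+1})/c$. Thus $q^k$ is positive and decreases to $0$, and $q^k/q^{k+1}\to1$. Hence $(q^k)^{1/k}\to1$.
\end{IEEEproof}

The structure of the entropy functions does not rescue the claim.

\begin{proposition}\label{prop:dsbs}
Let $\gamma>1$, let $X_1,X_2,Z$ take values in $\{\pm1\}$, and let $P(x_1,x_2)=(1+x_1x_2/\gamma)/4$. The uniform encoder $p^*$ is a global minimizer of \eqref{eq:wyner}. For every $c$ satisfying Assumption~\ref{as:main}, there are runs on $M$, started arbitrarily close to $w^*$, with $p^k\to p^*$ and $\inf_{k\geq1}\sqrt k\,\|p^k-p^*\|>0$.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:dsbs}.
\end{IEEEproof}

This is an instance of critical slowing down, which Agmon \emph{et al.}~\cite{agmon} describe for Arimoto--Blahut iterations. The gap in the original proof lies in the imported step. The proof sketch of~\cite[Theorem 2]{huang} obtains the K{\L} exponent $1/2$ from a bound $\|\nabla\Lag_c\|>\eta>0$ at non-stationary iterates. No single $\eta$ can serve along a sequence that approaches a stationary point.

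\section{Conclusion}
Under the hypotheses of Huang and El Gamal, linear convergence of the unconstrained Solver II is equivalent to a P{\L} inequality for the original objective, and Polyak's argument proves it directly. For the Wyner problem, local convergence holds without this inequality, but the linear rate can fail at every multiplier $\gamma>1$.

\begin{thebibliography}{99}
\bibitem{wyner} A.~D. Wyner, ``The common information of two dependent random variables,'' \emph{IEEE Trans. Inf. Theory}, vol.~21, 1975.
\bibitem{source} T.-H. Huang and H.~El Gamal, ``Efficient alternating minimization solvers for Wyner multi-view unsupervised learning,'' in \emph{Proc. IEEE ISIT}, 2023, arXiv:2303.15866.
\bibitem{huang} T.-H. Huang, A.~El Gamal, and H.~El Gamal, ``A linearly convergent Douglas-Rachford splitting solver for Markovian information-theoretic optimization problems,'' arXiv:2203.07527.
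\bibitem{lipong} G.~Li and T.~K. Pong, ``Global convergence of splitting methods for nonconvex composite optimization,'' \emph{SIAM J. Optim.}, vol.~25, 2015.
\bibitem{tp} A.~Themelis and P.~Patrinos, ``Douglas-Rachford splitting and ADMM for nonconvex optimization: tight convergence results,'' \emph{SIAM J. Optim.}, vol.~30, 2020.
\bibitem{calculus} G.~Li and T.~K. Pong, ``Calculus of the exponent of Kurdyka-{\L}ojasiewicz inequality and its applications to linear convergence of first-order methods,'' \emph{Found. Comput. Math.}, vol.~18, 2018.
\bibitem{yu} P.~Yu, G.~Li, and T.~K. Pong, ``Kurdyka-{\L}ojasiewicz exponent via inf-projection,'' \emph{Found. Comput. Math.}, vol.~22, 2022.
\bibitem{ab} H.~Attouch and J.~Bolte, ``On the convergence of the proximal algorithm for nonsmooth functions involving analytic features,'' \emph{Math. Program.}, vol.~116, 2009.
\bibitem{atenas} F.~Atenas, ``Understanding the Douglas-Rachford splitting method through the lenses of Moreau-type envelopes,'' arXiv:2303.16394.
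\bibitem{fixed} ``Fixed-parameter ADMM for nonconvex nonsmooth optimization,'' arXiv:2612.33172, 2026.
\bibitem{xie} X.~Xie, L.~Yang, and Q.~Li, ``Local convergence analysis of ADMM for nonconvex composite optimization,'' arXiv:2603.20751, 2026.
\bibitem{polyak} B.~T. Polyak, ``Gradient methods for minimizing functionals,'' \emph{Zh. Vychisl. Mat. Mat. Fiz.}, vol.~3, 1963.
\bibitem{karimi} H.~Karimi, J.~Nutini, and M.~Schmidt, ``Linear convergence of gradient and proximal-gradient methods under the Polyak-{\L}ojasiewicz condition,'' arXiv:1608.04636.
\bibitem{gd} H.~Abbaszadehpeivasti, E.~de Klerk, and M.~Zamani, ``Conditions for linear convergence of the gradient method for non-convex optimization,'' arXiv:2204.00647.
\bibitem{zamani} M.~Zamani, H.~Abbaszadehpeivasti, and E.~de Klerk, ``The exact worst-case convergence rate of the alternating direction method of multipliers,'' arXiv:2206.09865.
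\bibitem{traj} F.~Chaudhry, A.~Monod, and K.~Yano, ``Trajectory-restricted optimization conditions and geometry-aware linear convergence,'' arXiv:2604.17067, 2026.
\bibitem{agmon} S.~Agmon, E.~Benger, O.~Ordentlich, and N.~Tishby, ``Critical slowing down near topological transitions in rate-distortion problems,'' arXiv:2103.02646.
\bibitem{loj} S.~{\L}ojasiewicz, ``Une propri\'et\'e topologique des sous-ensembles analytiques r\'eels,'' in \emph{Les \'Equations aux D\'eriv\'ees Partielles}. CNRS, 1963.
\bibitem{odonnell} R.~O'Donnell, \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{nair} C.~Nair, ``Equivalent formulations of hypercontractivity using information measures,'' in \emph{Proc. Int. Zurich Seminar}, 2014.
\end{thebibliography}

\appendices

\section{Convergence Analysis}
\subsection{Preliminaries}
The threshold in Assumption~\ref{as:main} gives $c>\max\{L_p,\sigma_F,\sigma_G\}$ and
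\begin{equation*}
\delta:=\frac{c-\sigma_F}{2}-\frac{L_p^2}{c}>0.
\end{equation*}
Both subproblems are therefore strongly convex. In view of \eqref{eq:dual}, their optimality conditions are, for $k\geq1$,
\begin{equation}\label{eq:foc}
\begin{split}
\nabla F(p^k)+\nu^k&=0,\\
\nabla G(q^k)-\nu^k-c(p^k-q^k)&=0.
\end{split}
\end{equation}

A single step cannot move far from a point $w^*\in\Omega^*$:
\begin{equation}\label{eq:stable}
\|w^{k+1}-w^*\|\lesssim\|w^k-w^*\|,\qquad k\geq0.
\end{equation}
Indeed, if $h$ is $\mu$-strongly convex and $h(y)\leq h(p^*)$, then $\|y-p^*\|\leq2\|\nabla h(p^*)\|/\mu$. Apply this to the two subproblems in turn. In each case $\|\nabla h(p^*)\|\lesssim\|w^k-w^*\|$.

\subsection{Proof of Lemma~\ref{lem:key}}\label{app:lemma}
Put $d:=p^k-p^{k+1}$, $e:=p^{k+1}-q^k$ and $u:=d+e=p^k-q^k$.

\emph{Proof of \eqref{eq:sandwich}.} Minimality of $q^k$ gives $\Lag^k\leq\Lag_c(p^k,\nu^k,p^k)=\Phi(p^k)$. By \eqref{eq:foc} and the smoothness of $F$,
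\begin{equation}\label{eq:lower}
\begin{split}
\Lag^k-\Phi(q^k)&=F(p^k)-F(q^k)+\langle\nu^k,u\rangle+\tfrac c2\|u\|^2\\
&\geq\tfrac12(c-L_p)\|u\|^2\geq0.
\end{split}
\end{equation}

\emph{Proof of \eqref{eq:compare}.} From \eqref{eq:dual} and \eqref{eq:foc},
\begin{align}
ce&=\nabla F(p^k)-\nabla F(p^{k+1}),\label{eq:e}\\
\nabla\Phi(p^k)&=cu+\nabla G(p^k)-\nabla G(q^k).\label{eq:g}
\end{align}
These give, respectively,
\begin{equation}\label{eq:bounds}
\begin{gathered}
\|e\|\leq(L_p/c)\|d\|,\\
(c-\sigma_G)\|u\|\leq g_k\leq(c+L_q)\|u\|,
\end{gathered}
\end{equation}
where the lower bound follows by pairing \eqref{eq:g} with $u$. Since $L_p<c$, we get $g_k\asymp\|u\|\asymp\|d\|$. Hence $g_{k+1}\leq g_k+(L_p+L_q)\|d\|\lesssim g_k$. Also $\|\nu^{k+1}-\nu^k\|=c\|e\|\lesssim\|d\|$ and
\begin{equation*}
\|q^{k+1}-q^k\|\leq\|q^{k+1}-p^{k+1}\|+\|e\|\lesssim g_{k+1}+\|d\|\lesssim\|d\|.
\end{equation*}
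Thus $s_k\asymp\|d\|\asymp g_k$.

\emph{Proof of \eqref{eq:decrease}.} Use the minimality of $q^{k+1}$, and then substitute $\nu^k=\nu^{k+1}-ce$ and $p^k-q^k=d+e$:
\begin{align}
&\Lag^k-\Lag^{k+1}\geq\Lag^k-\Lag_c(p^{k+1},\nu^{k+1},q^k)\nonumber\\
&\quad=\big[F(p^k)-F(p^{k+1})+\langle\nu^{k+1},d\rangle\big]\nonumber\\
&\qquad+\tfrac c2\|d\|^2-c\|e\|^2.\label{eq:identity}
\end{align}
By \eqref{eq:foc} and weak convexity, the bracket is at least $-\frac{\sigma_F}{2}\|d\|^2$. By \eqref{eq:bounds}, the whole expression is then at least $\delta\|d\|^2\asymp s_k^2$.\hfill\IEEEQED

\subsection{Convergence Proof for Solver II}\label{app:thm}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:run}]
Assume \eqref{eq:plrun}, which forces $\ell>-\infty$, and enlarge $K$ so that $Kb^2>a$. Put $E_k:=\Lag^k-\ell\geq0$. For $k\geq k_0$, Lemma~\ref{lem:key} gives
\begin{equation}\label{eq:chain}
as_k^2\leq E_k-E_{k+1}\leq E_k\leq\Phi(p^k)-\ell\leq Kb^2s_k^2.
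\end{equation}
Hence $E_{k+1}\leq\rho^2E_k$ with $\rho^2:=1-a/(Kb^2)$, and $s_k\leq\sqrt{E_k/a}$. Summing the geometric series,
\begin{equation}\label{eq:length}
\sum_{i\geq j}s_i\leq\frac{\rho^{\,j-k}}{1-\rho}\sqrt{E_k/a},\qquad j\geq k\geq k_0.
\end{equation}
So the run converges to some $\bar w=(\bar p,\bar\nu,\bar q)$. Passing to the limit in \eqref{eq:dual} and \eqref{eq:foc} shows that $\bar w\in\Omega^*$. For any run with a limit in $\Omega^*$ we have $\ell=\Phi(\bar p)$ and $\nabla\Phi(\bar p)=0$, so
\begin{equation}\label{eq:quad}
E_k\leq\Phi(p^k)-\ell\leq\tfrac12(L_p+L_q)\|w^k-\bar w\|^2.
\end{equation}
Inserting this in \eqref{eq:length} yields \eqref{eq:lin}.

Conversely, assume \eqref{eq:lin} with $\bar w\in\Omega^*$, and fix $m\geq1$ with $C\rho^m\leq1/2$. For $k\geq k_0$, the triangle inequality and \eqref{eq:compare} give
\begin{equation*}
\|w^k-\bar w\|\leq2\|w^{k+m}-w^k\|\leq2(b+\dots+b^m)\,g_k.
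\end{equation*}
Now \eqref{eq:quad} yields \eqref{eq:plrun}, with $K$ depending on the run only through $C$ and $\rho$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:local}]
Normalize $\Phi(p^*)=0$ and assume 1). Let $B$ be an open ball about $p^*$ on which $\Phi\geq0$ and \eqref{eq:pl} holds. By \eqref{eq:stable}, there is a closed ball $U$ about $w^*$ such that $w^k\in U$ implies $p^k,q^{k+1}\in B$.

Suppose $w^1,\dots,w^N\in U$. For $1\leq k\leq N$ we have $\Lag^{k+1}\geq\Phi(q^{k+1})\geq0$, so \eqref{eq:chain} holds with $0$ in place of $\ell$. Summing as before,
\begin{equation}\label{eq:trap}
\|w^{N+1}-w^*\|\leq\|w^1-w^*\|+\frac{\sqrt{\Lag^1/a}}{1-\rho}.
\end{equation}
The right side does not depend on $N$, and it tends to $0$ as $w^0\to w^*$ by \eqref{eq:stable}. By induction, a run started close enough to $w^*$ stays in $U$. Then $0\leq\Lag^{k+1}\leq\rho^2\Lag^k$ for all $k\geq1$, so $\ell=0$ and Theorem~\ref{thm:run} applies with $k_0=1$. The limit has $\bar p\in B$ and $\Phi(\bar p)=0$, so it is a local minimum.

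Conversely, the run from $(p,-\nabla F(p),p)$ has $p^1=p$. Under 2), Theorem~\ref{thm:run} gives \eqref{eq:plrun} for all $p$ near $p^*$, with $\ell=0$ and a common $K$. The case $k=1$ is \eqref{eq:pl}.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:con}}\label{app:con}
The extended $F$ and $G$ are linear combinations of terms $m\log m$, where $m$ is a convex combination of entries of the normalized encoder. Each such $m$ is positive and analytic, and its first and second partial derivatives are at most $2m$ in absolute value. The second derivatives of $m\log m$ are thus $O(m+m|\log m|)$, which is bounded. So $F$ and $G$ are analytic, smooth and weakly convex on $\R^n$.

The uniform encoder minimizes each mutual information in \eqref{eq:wyner}, so $\Omega^*\neq\emptyset$. Normalization is a continuous retraction onto $M$. Hence a local minimizer of $\Phi$ on $M$ is also one on $\R^n$, and $\nabla\Phi$ vanishes there. The proof of \eqref{eq:stable} still applies because $p^*\in M$.

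Let $\Pi_y$ be the orthogonal projection onto the tangent space of $M$ at $y$, and redefine $g_k:=\|\Pi_{p^k}\nabla\Phi(p^k)\|$.

\begin{lemma}\label{lem:con}
There is a ball $U$ about $w^*$ such that, whenever $w^k\in U$, the point $w^{k+1}$ is uniquely determined. If also $k\geq1$, then \eqref{eq:sandwich}--\eqref{eq:decrease} hold for suitable constants $a,b>0$.
\end{lemma}
\begin{IEEEproof}
Write $o(1)$ for quantities that vanish uniformly as $U$ shrinks. For $y,y'\in M$ near $p^*$, smoothness of $M$ gives
\begin{gather*}
\|\Pi_y-\Pi_{y'}\|\lesssim\|y'-y\|,\\
\|(I-\Pi_y)(y'-y)\|\lesssim\|y'-y\|^2.
\end{gather*}
So if a vector $\eta=o(1)$ is normal to $M$ at $y$, then
\begin{equation}\label{eq:normal}
\begin{split}
\|\Pi_{y'}\eta\|&=o(1)\|y'-y\|,\\
\langle\eta,y'-y\rangle&=o(1)\|y'-y\|^2.
\end{split}
\end{equation}

Let $y,y'$ minimize the same subproblem over $M$, and let its objective $h$ be $\mu$-strongly convex. Both points are near $p^*$ by \eqref{eq:stable}, and $\nabla h(y)=o(1)$ is normal at $y$. Thus $0=h(y')-h(y)\geq(\mu/2-o(1))\|y'-y\|^2$, which proves uniqueness.

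The left sides of \eqref{eq:foc} are now vectors $\alpha^k$ and $\beta^k$, normal at $p^k$ and $q^k$ respectively. They are continuous functions of $w^k$ that vanish at $w^*$. By \eqref{eq:stable}, they are $o(1)$ at steps $k$ and $k+1$. The proof of Lemma~\ref{lem:key} used \eqref{eq:foc} only in the following places.
\begin{itemize}
\item The estimates of \eqref{eq:lower} and \eqref{eq:identity} gain the terms $\langle\alpha^k,u\rangle=o(1)\|u\|^2$ and $\langle\alpha^{k+1},d\rangle=o(1)\|d\|^2$.
\item The right side of \eqref{eq:e} gains $\alpha^{k+1}-\alpha^k$. Apply $\Pi_{p^{k+1}}$, and use \eqref{eq:normal} and $\|\Pi_{p^{k+1}}e\|=(1-o(1))\|e\|$. This gives $\|e\|\leq(L_p/c+o(1))\|d\|$.
\item The right side $v$ of \eqref{eq:g} gains $\alpha^k+\beta^k$, whose image under $\Pi_{p^k}$ has norm $o(1)\|u\|$. Moreover $\langle\Pi_{p^k}v,u\rangle=\langle v,u\rangle+o(1)\|u\|^2$. So the bounds on $g_k$ in \eqref{eq:bounds} hold up to $o(1)\|u\|$, and likewise at step $k+1$.
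\end{itemize}
The strict inequalities $c>L_p$, $c>\sigma_G$ and $\delta>0$ absorb these errors. Finally, $y\mapsto\Pi_y\nabla\Phi(y)$ is Lipschitz near $p^*$, so $g_{k+1}\lesssim g_k+\|d\|$ as before.
\end{IEEEproof}

Under the tangential form of \eqref{eq:pl}, the derivations of \eqref{eq:trap} and \eqref{eq:length} now apply unchanged. The limit $\bar p$ is a local minimizer on $M$, so $\nabla\Phi(\bar p)=0$ and \eqref{eq:quad} holds. This proves linear convergence.

Without \eqref{eq:pl}, we use the inequality of {\L}ojasiewicz~\cite{loj} and his finite-length argument. The inequality states that if $f$ is analytic near $y_0$, then $|f-f(y_0)|^\theta\lesssim\|\nabla f\|$ near $y_0$ for some $\theta\in(0,1)$. Apply it to $\Phi$ in a chart of $M$, with $\Phi(p^*)=0$, and shrink $U$. For $w^k\in U$ and $k\geq1$, we get $0\leq\Lag^{k+1}\leq\Lag^k$ and $(\Lag^k)^\theta\leq\Phi(p^k)^\theta\lesssim s_k$. If $\Lag^k>0$, then \eqref{eq:decrease} and concavity give
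\begin{equation*}
s_k\lesssim\frac{\Lag^k-\Lag^{k+1}}{(\Lag^k)^\theta}\leq\frac{(\Lag^k)^{1-\theta}-(\Lag^{k+1})^{1-\theta}}{1-\theta}.
\end{equation*}
If $\Lag^k=0$, then $s_k=0$. Summing yields \eqref{eq:trap} with its last term replaced by $O((\Lag^1)^{1-\theta})$. So the run stays in $U$, has finite length, and converges. Since $\Phi(p^k)^\theta\lesssim s_k\to0$, the limit $\bar p$ is a local minimizer, and $\bar q=\bar p$ by \eqref{eq:dual}.\hfill\IEEEQED

\section{Proof of Proposition~\ref{prop:dsbs}}\label{app:dsbs}
\emph{Global minimality.} The bits $X_1,X_2$ are uniform with correlation $\tau:=1/\gamma$. Two-function hypercontractivity~\cite[Secs. 9.4 and 10.1]{odonnell} states that, for $f_1,f_2\geq0$,
\begin{equation*}
\mathbb E[f_1(X_1)f_2(X_2)]\leq\prod_{i=1}^2\big(\mathbb E f_i(X_i)^{1+\tau}\big)^{1/(1+\tau)}.
\end{equation*}
We pass to mutual information in the standard way~\cite{nair}. Let $Q$ be a law on $\{\pm1\}^2$ with marginals $Q_i$, and take $f_i=(2Q_i)^{1/(1+\tau)}$. The right side is then $1$, so Jensen's inequality gives $\mathbb E_Q\log(f_1f_2P/Q)\leq0$. With $P_i$ the uniform marginals of $P$, this reads
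\begin{equation*}
\sum_{i=1}^2D_{KL}[Q_i\parallel P_i]\leq(1+\tau)D_{KL}[Q\parallel P].
\end{equation*}
Averaging over $Q=P(\cdot,\cdot|z)$ gives $\Phi\geq0=\Phi(p^*)$.

\emph{A flat direction.} For $|t|<1$, let $p(t)\in M$ represent the encoder $P(z|x_1,x_2)=\frac12+\frac14tz(x_1+x_2)$. Then $p(0)=p^*$ and $p'(0)\neq0$. Put $\lambda:=(1+\tau)/2<1$ and
\begin{equation*}
J(t):=\sum_{\pm}\frac{1\pm t}{2}\log(1\pm t)=\frac{t^2}{2}+\frac{t^4}{12}+\cdots.
\end{equation*}
Here $Z$ is uniform, $\Pr(X_1=X_2)=\lambda$ and $P(z|x_i)=(1+\lambda tzx_i)/2$. Hence $I(X_1,X_2;Z)=\lambda J(t)$ and $I(X_i;Z)=J(\lambda t)$. Since $1+\gamma=2\gamma\lambda$,
\begin{equation}\label{eq:quartic}
\begin{split}
\Phi(p(t))&=2\gamma\big[\lambda^2J(t)-J(\lambda t)\big]\\
&=\tfrac16\gamma\lambda^2(1-\lambda^2)\,t^4+\cdots.
\end{split}
\end{equation}

\emph{The slow runs.} Consider the two coordinate permutations given by swapping $x_1,x_2$ and by negating $(x_1,x_2,z)$. They preserve $F$, $G$ and $M$. Their common fixed points in $M$ are exactly the points $p(t)$, and their common fixed tangent vectors at $p(t)$ are the multiples of $p'(t)$. The tangential gradient of $\Phi$ at $p(t)$ is such a vector. By \eqref{eq:quartic}, its norm is therefore $\asymp|t|^3$ for small $t$.

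Start from $(p(t_1),-\nabla F(p(t_1)),p(t_1))$ with $t_1\neq0$ small, so that $p^1=p(t_1)$. By Appendix~\ref{app:con}, the run stays close to $w^*$ and converges. Its steps are uniquely determined, so they preserve both symmetries, and $p^k=p(t_k)$ for some $t_k$. Lemma~\ref{lem:con} gives
\begin{equation*}
|t_{k+1}-t_k|\lesssim s_k\asymp g_k\asymp|t_k|^3.
\end{equation*}
Since $s_k\to0$, we have $t_k\to0$. Since all $t_k$ are small, the same estimate shows that $t_k\neq0$ and $t_{k+1}^{-2}\leq t_k^{-2}+C'$ for a constant $C'$. Thus $|t_k|\geq(t_1^{-2}+C'k)^{-1/2}$, and $\|p^k-p^*\|\asymp|t_k|$ completes the proof.\hfill\IEEEQED

\end{document}
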